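# How accurate can regenerative Monte Carlo be for an improper target?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An integral with respect to the occupation measure of a regenerative sequence is usually estimated from one long run. If the excursion length $\tau$ has a tail of order $k^{-\alpha}$, $0<\alpha<1$, then the measure is improper and $n$ steps give an error of order $n^{-\alpha/2}$. We ask what the same number of steps can achieve when regenerations are observable and excursions may be started, suspended and abandoned at will. The sequence is accessed only by simulation, and the absolute sum of the integrand over the remainder of an excursion is assumed to have conditional second moment at most one at every age. For every law of $\tau$ and every expected budget $n$, the minimax root mean squared error lies between $1/2$ and $\sqrt6$ times $E\min(1,\sqrt{\tau/n})$. Root-$n$ accuracy over this class is possible if and only if $E\sqrt\tau<\infty$. We find the exact minimax constant in three regimes. A single algorithm with no tuning parameters attains the minimax order in probability for all laws of $\tau$, and it is strongly consistent for every integrable function. For the simple random walk on $\mathbb Z$ and integrands with a finite absolute first moment, it improves the rate $n^{-1/4}$ to $n^{-1/2}\log n$.

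**AMS 2000 subject classifications:** Primary 65C05, 62C20; secondary 60K05, 60J22.

**Keywords and phrases:** Improper target, minimax risk, multilevel Monte Carlo, null recurrence, regenerative sequence, restart.

## 1. Introduction

Suppose that we can simulate a regenerative sequence with occupation measure $\pi$ on a space $S$, and that we want to compute $\lambda=\int_S f\,d\pi$. The total mass of $\pi$ is the mean of the excursion length $\tau$, so $\pi$ is improper exactly when $E\tau=\infty$. Athreya and Roy [1] showed that time averages then fail. They proposed dividing the sum of $f$ over $n$ steps by the number $N_n$ of regenerations, and they proved that this *regeneration estimator* is strongly consistent. Their sequel [2] gives its limit distribution and confidence intervals under second moment and tail conditions (see also [9] for null recurrent Markov chains). The error has order $N_n^{-1/2}$. If $P(\tau\ge k)\sim ck^{-\alpha}$ with $0<\alpha<1$, this order is $n^{-\alpha/2}$. For the simple symmetric random walk (SSRW), which drives two of the algorithms in [1], it is $n^{-1/4}$.

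The rate is slow because a few very long excursions consume most of the run. Someone observing a time series has to accept this. Someone running a simulation can put a long excursion aside and start another. Simply discarding long excursions creates bias, however, since they carry part of the integral. This raises the following question. Among all ways of distributing $n$ steps over excursions, and all estimators, what is the best possible accuracy?

For the class of problems in Definition 2 below, the answer is, up to universal constants,

$$\epsilon_n=E\min\{1,\sqrt{\tau/n}\}. \tag{1.1}$$

No assumption on the law of $\tau$ is needed. Thus the boundary for the usual Monte Carlo rate is $E\sqrt\tau<\infty$, a condition that many improper targets satisfy. For power tails the orders are as follows.

| Tail index | One long run | Minimax error |
|---|---|---|
| $0<\alpha<1/2$ | $n^{-\alpha/2}$ | $n^{-\alpha}$ |
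| $\alpha=1/2$ | $n^{-1/4}$ | $n^{-1/2}\log n$ |
| $1/2<\alpha<1$ | $n^{-\alpha/2}$ | $n^{-1/2}$ |

Truncating simulations and reweighting the survivors is an old idea. Our upper bounds use the sum estimator of McLeish [13] and Rhee and Glynn [16], with a deterministic allocation of the kind studied by Vihola [18]. For power tails, the upper rates in the table can also be derived from the multilevel complexity theorem of Giles [7], by taking dyadic ranges of the age of an excursion as levels. Lee, Ozdaglar and Shah [10] truncate excursions of positive recurrent chains. Poiani, Metelli and Restelli [15] optimize a fixed truncation schedule for discounted rewards. These works analyze or optimize particular estimators. Lower bounds for multilevel methods in a different setting, quadrature on function spaces, are given in [4].

To our knowledge, the minimax problem for regenerative simulation with an improper target has not been considered. Our contributions are the formula (1.1) for arbitrary laws, lower bounds against all adaptive procedures, exact constants, and an algorithm that attains the optimal order without knowing the law of $\tau$.

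Section 2 states the minimax results and Section 3 presents the algorithm. Section 4 applies them to the random walk methods of [1] and to runs of equal length. Section 5 discusses limitations. Three lemmas are proved in Appendix A, and the main results are proved in Appendix B.

## 2. Minimax results for regenerative sequences

An *excursion* is a random string $(X_1,\dots,X_\tau)$ in $S$ with $1\le\tau<\infty$. A regenerative sequence is a concatenation of iid copies $(X_{i1},\dots,X_{i\tau_i})$, $i\ge1$, and its occupation measure is $\pi(B)=E\sum_{j=1}^\tau I_B(X_j)$. Let $F$ be the law of $\tau$, and write

$$p_k=P(\tau=k),\quad u_k=P(\tau\ge k),\quad c_k=E(\tau\wedge k),\quad h_k=E\sqrt{\tau\wedge k}.$$

Thus $\epsilon_n=h_n/\sqrt n$. Put $Y_j=f(X_j)$ for $j\le\tau$ and $Y_j=0$ for $j>\tau$, and define $Y_{ij}$ in the same way. For integrable $f$ we have $\lambda=\sum_jEY_j$.

**Definition 1.** A *step* generates either the first term of a new excursion or the next term of an unfinished one. It reveals that term and whether the excursion has now ended. A *procedure* chooses its steps, the time at which it stops, and an estimate $T$, using its past observations and auxiliary randomness. It may know $S$, $f$ and $F$. It has *budget* $n$ if its expected number of steps is at most $n$ for every problem under consideration.

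**Definition 2.** Let $A_k=\sum_{j\ge k}|Y_j|$. The class $\mathcal C(F)$ consists of all pairs of an excursion law and a function $f$ such that $\tau$ has law $F$ and

$$EA_k^2\le u_k\quad\text{for all }k\ge1. \tag{2.1}$$

The *minimax error* is

$$r_n(F)=\inf_T\ \sup_{\mathcal C(F)}\ \{E(T-\lambda)^2\}^{1/2},$$

where the infimum is over procedures with budget $n$.

Condition (2.1) says that $E(A_k^2\mid\tau\ge k)\le1$. Any other finite bound is covered by rescaling $f$.

**Example 1.** Consider a Markov chain started at a recurrent state $X_0=\Delta$, with $\tau$ its return time. Suppose that, from every starting state, the expected sum of $|f|$ up to and including the first visit to $\Delta$ is at most $b$. Such functions are essentially the special functions of Neveu [14]. They include all finitely supported functions of an irreducible recurrent chain on a countable space. Expanding $A_k^r$ over ordered indices and applying the Markov property $r$ times gives

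$$E(A_k^r\mid\tau\ge k)\le r!\,b^r,\qquad r=1,2,\dots. \tag{2.2}$$

Hence $f/(\sqrt2\,b)$ satisfies (2.1).

**Theorem 1.** *For every law $F$ on the positive integers and every $n\ge1$,*

$$\tfrac12\,\epsilon_n\le r_n(F)\le\sqrt6\,\epsilon_n .$$

If $u_k$ is regularly varying with index $-\alpha$, $0\le\alpha<1/2$, Karamata's theorem gives $\epsilon_n\sim u_n/(1-2\alpha)$. The other two rows of the table follow directly from (1.1).

The next theorem gives exact constants. When $E\tau=\infty$, take the least concave majorant of the points $(c_s,P(\tau\le s))$, $s\ge0$, and let $\gamma_j$ be its slope on $(c_{j-1},c_j)$. If the hazard rate $p_j/u_j$ is nonincreasing, then $\gamma_j=p_j/u_j$.

**Theorem 2.** *Suppose that $E\tau=\infty$.*

*(i) If $E\sqrt\tau<\infty$, then $\sqrt n\,r_n(F)\to\sigma:=\sum_{j\ge1}u_j\sqrt{\gamma_j}<\infty$.*

*(ii) If $E\sqrt\tau=\infty$ and $u_k$ is regularly varying with index $-1/2$, then $r_n(F)\sim\sqrt2\,\epsilon_n$.*

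*(iii) If $u_k$ is slowly varying, then $r_n(F)\sim\epsilon_n\sim u_n$.*

The upper bound in (i) solves a monotone allocation problem of the type considered in [16]. The lower bound shows that neither adaptive scheduling nor nonlinear estimation improves its constant.

In a minimax bound, the hardest problem may change with $n$. Also, a Markov chain simulator permits operations that Definition 1 omits, such as splitting a trajectory. The following result shows that the order $\epsilon_n$ persists for a fixed chain, even with unrestricted access to its transitions.

**Theorem 3.** *For every $F$ there are a space $S$, a function $f:S\to\{-1,0,1\}$ and a family of regenerative Markov kernels $Q_\theta$, all giving members of $\mathcal C(F)$, with the following property. Let $T_n$, $n\ge1$, be any estimators such that, under every $\theta$, $T_n$ uses on average at most $n$ draws from $Q_\theta(x,\cdot)$ at arbitrary, adaptively chosen states $x$. Then for some $\theta$,*

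$$P_\theta(|T_n-\lambda|>\epsilon_n/25)>1/4\quad\text{for infinitely many }n.$$

*The kernels can be taken reversible if, for some measure $\mu$ on $[0,1)$,*

$$u_k=\int s^{k-2}\mu(ds),\qquad k\ge2. \tag{2.3}$$

**Remark 1.** Condition (2.3) holds for the return time of every irreducible recurrent reversible chain on a countable space with nonnegative spectrum. Indeed, normalize $\pi(\{\Delta\})=1$, let $Q_0$ be the kernel $Q$ restricted to $S\setminus\{\Delta\}$, and put $\phi=Q(\cdot,\Delta)$ on that set. Then $p_k=\langle\phi,Q_0^{k-2}\phi\rangle_\pi$ for $k\ge2$. The spectral theorem and summation over $k$ give (2.3).

**Corollary 1.** *The following are equivalent.*

*(a) $E\sqrt\tau<\infty$.*

*(b) There are procedures $T_n$ with budget $n$ such that $T_n-\lambda=O_P(n^{-1/2})$ for each member of $\mathcal C(F)$.*

*(c) There is a procedure that, for each member of $\mathcal C(F)$, is unbiased and has finite variance and a finite expected number of steps.*

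## 3. An algorithm based on interleaved excursions

The procedures used for Theorems 1 and 2 depend on $F$ and meet the budget only on average. The following algorithm uses no information about $F$ and can be stopped after any number of steps. Give the step that generates $X_{ij}$ the *priority* $i\sqrt j$.

---

**Algorithm I:**

1. Among the next steps of the unfinished excursions and the first step of the next new excursion, perform the one with the smallest priority. Break ties in favor of the smaller $i$. Repeat this $n$ times.
2. Let $K_n$ be the priority of the last step. Let $\widetilde W_{ni}$ be the sum of $\sqrt j\,f(X_{ij})$ over the generated terms of excursion $i$. Estimate $\lambda$ by

$$\tilde\lambda_n=\frac1{K_n}\sum_i\widetilde W_{ni}.$$

---

The number $K_n$ is within one of the number of excursions started. So $\tilde\lambda_n$ resembles the regeneration estimator, with each observation weighted by the square root of its age.

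**Theorem 4.** *Let $F$ be arbitrary.*

*(i) If $\int|f|\,d\pi<\infty$, then $\tilde\lambda_n\to\lambda$ almost surely.*

*(ii) Under (2.1), for all $n\ge1$ and $0<\delta<1$,*

$$P\big(|\tilde\lambda_n-\lambda|>162\,\delta^{-3/2}\epsilon_n\big)\le\delta .$$

Part (i) has the same hypothesis as the consistency theorem of [1]. Applied to two functions, it also gives a consistent ratio estimator whenever the denominator integral is nonzero. By Theorem 3, the order in part (ii) cannot be improved for any $F$.

**Remark 2.** Interleaving computations by priority goes back to Levin [11]. For Las Vegas algorithms, Luby, Sinclair and Zuckerman [12] showed that a restart strategy must lose a logarithmic factor when the running time distribution is unknown. In the present problem, not knowing $F$ costs only a constant.

At the critical index $1/2$, which is that of the SSRW, the algorithm also gives confidence intervals. Put

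$$R_k=\sum_{j\ge k}Y_j,\qquad d_k=\sqrt k-\sqrt{k-1},\qquad v_n=\sum_{k\le n}d_k\,ER_k^2 .$$

Since $h_n=\sum_{k\le n}d_ku_k$, condition (2.1) implies $v_n\le h_n$.

**Theorem 5.** *Let $F$ be as in Theorem 2(ii). Assume (2.1), $\sup_kE(A_k^3\mid\tau\ge k)<\infty$, and $\liminf_n v_n/h_n>0$. Then*

$$\sqrt{\frac{n}{2h_nv_n}}\,(\tilde\lambda_n-\lambda)\xrightarrow{d}N(0,1)
\qquad\text{and}\qquad
\frac{K_n(\tilde\lambda_n-\lambda)}{(\sum_i\widetilde W_{ni}^2)^{1/2}}\xrightarrow{d}N(0,1).$$

The asymptotic standard deviation is at most $\sqrt2\,\epsilon_n$. By Theorem 2(ii), this is asymptotically the minimax error, including its constant.

## 4. Examples

### 4.1. Random walks

In the numerical constants of this subsection, $\pi=3.14\ldots$.

For the SSRW with returns to $0$ as regenerations, the occupation measure is counting measure and $u_k\sim\sqrt{2/(\pi k)}$. Hence $h_n\sim(\log n)/\sqrt{2\pi}$ and

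$$r_n(F)\sim\frac{\log n}{\sqrt{\pi n}}.$$

From any starting point, the expected number of visits to $x\ne0$ before hitting $0$ is at most $2|x|$. So Example 1 applies whenever $\sum_x(1+|x|)|f(x)|<\infty$, and Algorithm I estimates $\sum_xf(x)$ with error $O_P(n^{-1/2}\log n)$.

For an explicit limit, take $f=I_{\{1\}}$. From any positive site, the number of visits to $1$ before hitting $0$ is geometric with mean $2$ and second moment $6$. Thus $ER_k^2=3u_{k+1}$. After rescaling, (2.2) and Theorem 5 give

$$\frac{\sqrt n}{\log n}(\tilde\lambda_n-1)\xrightarrow{d}N(0,3/\pi).$$

The first test problem in [1], $\sum_{x\ge1}x^{-2}$, narrowly fails the first moment condition. However, $n$ steps cannot reach beyond the site $n$. Restricting $f$ to $\{1,\dots,n\}$ leaves $\tilde\lambda_n$ unchanged, changes $\lambda$ by at most $1/n$, and gives $b=O(\log n)$ in (2.2). Theorem 4(ii) then gives the error $O_P(n^{-1/2}\log^2n)$.

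Algorithm III of [1] integrates over $\mathbb R^d$ by assigning a unit cube to each integer and drawing a uniform point in the cube selected by the SSRW. Let $\bar f(x)$ be the supremum of the absolute value of the integrand on cube $x$. If $\sum_x(1+|x|)\bar f(x)<\infty$, then (2.2) holds by domination. Interleaving again gives the error $O_P(n^{-1/2}\log n)$, in every dimension.

For the simple random walk on $\mathbb Z^2$ we have $u_k\sim\pi/\log k$ [5]. For finitely supported $f$, Algorithm I has error $O_P(1/\log n)$. One long run has $N_n^{-1/2}$ of order $(\log n)^{-1/2}$.

### 4.2. Independent runs of equal length

Corollary 1 of [1] uses several independent runs of equal length. Such a design cannot attain the minimax rate, whatever estimator is used with it.

Let $u_k\sim ck^{-\alpha}$ with $0<\alpha<1$, and take $\lfloor n/m\rfloor$ runs of a nonrandom length $m\le n$. No excursion longer than $m$ is completed. By Wald's identity applied to the lengths $\tau_i\wedge m$, each run completes on average at most $2m/c_m$ excursions. Apply Lemma 2 of Appendix A first with $a_k=I(k>m)$ and $J=0$, and then with $a_k\equiv1$ and $J=2n/c_m$. The worst root mean squared error over $\mathcal C(F)$ is at least

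$$\max\Big\{u_{m+1},\ \big(1+\sqrt{2n/c_m}\big)^{-1}\Big\}\ge c'\,n^{-\alpha/(1+\alpha)},$$

where $c'>0$ does not depend on $m$ or $n$. For the excursion length law of the SSRW, this bound has order $n^{-1/3}$.

## 5. Concluding remarks

Some condition beyond a second moment for the whole excursion is needed for a uniform gain. In Lemma 2, take $a_k=I(k\ge n)$ and $J=1$, and multiply the last term of each excursion by $u_n^{-1/2}I(\tau\ge n)$. The resulting problems satisfy (2.1) for $k=1$, yet every procedure with budget $n$ has worst error at least $\sqrt{u_n}/2$ on them. For power tails with $0<\alpha<1$, this is the order given by one long run.

Our lower bounds concern a target accessed through its simulator. An explicit formula for $\pi$, or knowledge of the geometry of a particular chain, may permit faster methods. We have also counted only simulation steps. Algorithm I must in addition store its unfinished excursions and maintain a priority queue.

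Two questions remain open. We have not found the exact constant for $0<\alpha<1/2$, and we do not know the minimax error when regenerations cannot be observed.

# Appendices

## Appendix A: Some technical results

Under (2.1), the Cauchy–Schwarz inequality gives $EA_k\le u_k$. Hence, for $0=b_0\le b_1\le b_2\le\cdots$ and $r=1,2$,

$$\sum_{j_1,\dots,j_r}b_{j_1\wedge\cdots\wedge j_r}\,E|Y_{j_1}\cdots Y_{j_r}|
=\sum_k(b_k-b_{k-1})EA_k^r\le Eb_\tau . \tag{A.1}$$

Under the third moment condition of Theorem 5, this also holds for $r=3$, up to a constant factor.

**Lemma 1.** *Assume (2.1). Let $0<w_1\le w_2\le\cdots$ tend to infinity, let $1\le m\le\infty$ and $K>0$, and put*

$$W_i(K)=\sum_{j\le m}w_jY_{ij}I(iw_j\le K),\qquad W(K)=\sum_iW_i(K),\qquad h=Ew_{\tau\wedge m}.$$

*Let $\beta_j=\min(1,w_j/K)$ for $j\le m$ and $\beta_j=1$ for $j>m$. Then computing $W(K)$ takes on average at most $K\sum_{j\le m}u_j/w_j$ steps, and, with $u_\infty=0$,*

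$$\sum_iEW_i(K)^2\le Kh,\qquad
\Big|\frac{EW(K)}K-\lambda\Big|\le\sum_j\beta_jE|Y_j|\le E\beta_\tau\le\frac hK+u_{m+1}.$$

*Proof.* For $j\le m$, exactly $\lfloor K/w_j\rfloor$ excursions are allowed a $j$th step, and each needs it with probability $u_j$. This gives the cost bound. By (A.1),

$$\sum_iEW_i(K)^2\le\sum_{j,l\le m}w_jw_l\frac K{w_{j\vee l}}E|Y_jY_l|\le Kh.$$

The coefficient of $EY_j$ in $EW(K)/K$ is $I(j\le m)(w_j/K)\lfloor K/w_j\rfloor$, which lies in $[1-\beta_j,1]$. Since $\beta_j$ is nondecreasing, (A.1) gives the bias bound. □

For the lower bounds, fix numbers $a_k\in[0,1]$. For $-1<t<1$, let $P_t$ be the excursion law under which $\tau$ has law $F$, $X_j=0$ for $j<\tau$, and

$$P_t(X_\tau=\pm1\mid\tau)=(1\pm ta_\tau)/2.$$

With $f(x)=x$, these laws belong to $\mathcal C(F)$, and $\lambda=t\,Ea_\tau$. The next proof uses the weighted van Trees argument of [8].

**Lemma 2.** *Suppose that a procedure has a finite budget and that*

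$$E_t\sum_{i\ \mathrm{completed}}a_{\tau_i}^2\le J\quad\text{for all }t. \tag{A.2}$$

*Then*

$$\sup_t\{E_t(T-\lambda)^2\}^{1/2}\ge\frac{Ea_\tau}{1+\sqrt J}.$$

*Condition (A.2) holds for every procedure with budget $n$ if*

$$E[a_\tau^2;\ \tau\le s]\le (J/n)\,c_s\quad\text{for all }s\ge1. \tag{A.3}$$

*Proof.* We prove the last assertion first. Fix the auxiliary randomness and all excursions except the $i$th. Let $s_i\in\{0,1,\dots,\infty\}$ be the number of steps that the procedure would spend on excursion $i$ if it were an endless string of zeros. The actual run agrees with this hypothetical run until excursion $i$ ends. So that excursion receives $\tau_i\wedge s_i$ steps, and it is completed exactly when $\tau_i\le s_i$. As $s_i$ is independent of $\tau_i$, (A.3) gives

$$E_t[a_{\tau_i}^2;\ \tau_i\le s_i]\le (J/n)\,E_t(\tau_i\wedge s_i).$$

Summing over $i$ gives (A.2).

For the first assertion, we may assume that $Ea_\tau>0$ and $J>0$, since the case $J=0$ follows by taking a limit. We may clip $\hat t=T/Ea_\tau$ to $[-1,1]$. Forcing the procedure to stop after $L$ steps preserves (A.2). By Markov's inequality, it changes the risk by $O(1/L)$, uniformly in $t$. So we may also assume that the number of steps is bounded.

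Given the auxiliary randomness, there are now finitely many possible records. Their likelihood $\ell_t$ is proportional to $\prod(1+ta_{\tau_i}X_{i\tau_i})$, the product being over completed excursions. Given the past and the event that the current step ends an excursion of length $k$, the increment of the score $\partial_t\log\ell_t$ has mean $0$ and variance $a_k^2/(1-t^2a_k^2)$. Other steps contribute nothing. Hence the score has mean $0$ and variance at most $J/(1-t^2)$.

Put $b=\sqrt J$, and give $t$ the prior density $\rho(t)\propto(1-t^2)^{b/2-1}$, so that $Et^2=1/(b+1)$. Let

$$D=(1-t^2)\,\partial_t\log\ell_t-bt=\frac{\partial_t\{(1-t^2)\rho(t)\ell_t\}}{\rho(t)\ell_t}.$$

Since $(1-t^2)\rho(t)$ vanishes at $\pm1$, integration by parts gives

$$E[(\hat t-t)D]=E(1-t^2)=\frac b{b+1}.$$

Also, $ED^2\le J\,E(1-t^2)+b^2Et^2=b^2$. The Cauchy–Schwarz inequality now gives $E(\hat t-t)^2\ge(b+1)^{-2}$. □

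The last lemma is a standard type of maximal inequality, which we need with an explicit constant.

**Lemma 3.** *Let $G_i(\cdot)$ be finitely many independent, nonnegative, nondecreasing processes on a finite ordered set with largest element $t^*$, and suppose that $EG_i(t^*)^2<\infty$. Then*

$$E\max_t\Big|\sum_i\{G_i(t)-EG_i(t)\}\Big|\le4\Big(\sum_iEG_i(t^*)^2\Big)^{1/2}.$$

*Proof.* Adjoin a smallest index at which all the $G_i$ vanish. Let $g_i$ be independent standard normal variables, independent of $G=(G_i)$. Symmetrization and Jensen's inequality bound the left side by

$$\frac2{E|g_1|}E\max_t\Big|\sum_ig_iG_i(t)\Big|\le\frac4{E|g_1|}E\max_t\sum_ig_iG_i(t).$$

For $s\le t$, nonnegativity and monotonicity give $\|G(t)-G(s)\|^2\le\|G(t)\|^2-\|G(s)\|^2$ in the Euclidean norm. Given $G$, the increments of $\sum_ig_iG_i(t)$ therefore have variances no larger than those of a Brownian motion observed at the times $\|G(t)\|^2$. The Sudakov–Fernique inequality [17, Theorem 7.2.11] says that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. The conditional expected maximum is thus at most $E|g_1|\,\|G(t^*)\|$. Jensen's inequality completes the proof. □

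## Appendix B: Proof of results

*Proof of Theorem 1.* The choice $a_k=\sqrt{(k\wedge n)/n}$ satisfies (A.3) with $J=1$, and $Ea_\tau=\epsilon_n$. Lemma 2 gives the lower bound.

For the upper bound, use $T=W(K)/K$ from Lemma 1, with $w_j=\sqrt j$, finite $m$, and $K=n/(2h_m)$. Since $\sum_{j\le m}u_j/\sqrt j\le2h_m$, this procedure has budget $n$. Hence

$$r_n(F)^2\le\frac{2h_m^2}n+\Big(\frac{2h_m^2}n+u_{m+1}\Big)^2. \tag{B.1}$$

When $m=n$, the variance is at most $2\epsilon_n^2$. Moreover $K\ge\sqrt n/2$, so $\beta_j\le2\sqrt{(j\wedge n)/n}$ and the absolute bias is at most $2\epsilon_n$. Thus $r_n(F)^2\le6\epsilon_n^2$. □

*Proof of Theorem 2.* (i) Here $c_s\to\infty$, and $P(\tau\le s)$ tends to $1$ without reaching it. The slopes of the chords from any one of the plotted points to later points therefore tend to zero and have a positive maximum. It follows that the majorant is linear between contact indices $0=s_0<s_1<\cdots$, and that the $\gamma_j$ are positive and decrease to zero. For $s_r<s\le s_{r+1}$,

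$$\sum_{s_r<j\le s}p_j/\gamma_j\le\sum_{s_r<j\le s}u_j, \tag{B.2}$$

with equality when $s=s_{r+1}$.

Fix $r\ge1$ and put $a_k=\sqrt{\gamma_{s_r}/\gamma_k}\,I(k\le s_r)$. By (B.2), condition (A.3) holds with $J=n\gamma_{s_r}$, and

$$Ea_\tau=\sqrt{\gamma_{s_r}}\sum_{j\le s_r}u_j\sqrt{\gamma_j}.$$

Apply Lemma 2, let $n\to\infty$, and then let $r\to\infty$. This gives $\liminf\sqrt n\,r_n(F)\ge\sigma$. In particular, $\sigma<\infty$ by Theorem 1.

Now use Lemma 1 with $w_j=\gamma_j^{-1/2}$, $m=\infty$ and $K=n/\sigma$. The equality in (B.2) gives $Ew_\tau=\sum_ju_j/w_j=\sigma$. So $W(K)/K$ has budget $n$ and mean squared error at most $\sigma^2/n+\sigma^4/n^2$.

(ii) By Karamata's theorem and its boundary case [3, Section 1.5.6],

$$h_n\text{ is slowly varying},\qquad \sqrt n\,u_n=o(h_n),\qquad c_s\sim2su_s. \tag{B.3}$$

Taking $m=n$ in (B.1) gives $r_n(F)\le(\sqrt2+o(1))\epsilon_n$.

For the lower bound, note that $E[\tau;\tau\le s]=c_s-su_{s+1}\sim c_s/2$. Fix $0<\delta<1$, and choose $k_0$ such that $E[\tau;\tau\le s]\le(1/2+\delta)c_s$ for $s>k_0$. Put $m=\lfloor\delta n\rfloor$ and $a_k=\sqrt{k/m}\,I(k_0<k\le m)$. Then (A.3) holds with $J=(1/2+\delta)n/m$, so

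$$r_n(F)\ge\frac{h_m-\sqrt m\,u_{m+1}-\sqrt{k_0}}{\sqrt m+\sqrt{(1/2+\delta)n}}
\sim\frac{\epsilon_n}{\sqrt\delta+\sqrt{1/2+\delta}}.$$

Here we used (B.3) and $h_n\to\infty$. Let $\delta\downarrow0$.

(iii) Karamata's theorem gives $h_m\sim\sqrt m\,u_m$. With $m=\lfloor\delta n\rfloor$, (B.1) gives $\limsup r_n(F)^2/u_n^2\le1+2\delta$. The choice $a_k=I(k\ge n/\delta)$ satisfies (A.3) with $J=\delta$, so $\liminf r_n(F)/u_n\ge(1+\sqrt\delta)^{-1}$. Let $\delta\downarrow0$. □

*Proof of Theorem 3.* We first construct a regenerative Markov chain $Z$ with excursion length law $F$, and a positive integer valued function $m$ of its state, such that

$$E\Big(\sum_{j=k}^\tau\frac1{m(Z_j)}\ \Big|\ Z_1,\dots,Z_k\Big)\le1\ \text{ on }\{\tau\ge k\},
\qquad
E\sum_{j=1}^\tau\frac{\sqrt{m(Z_j)\wedge n}}{m(Z_j)}\ge\frac{h_n}3. \tag{B.4}$$

For general $F$, let an excursion be $(\tau,1),(\tau,2),\dots,(\tau,\tau)$, and put $m(k,j)=k$. Both inequalities are immediate.

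Under (2.3), use instead the state space $[0,1)\cup\{\Delta\}$, with excursions ending at $\Delta$. From $\Delta$, the chain moves into $ds$ with probability $\mu(ds)$ and otherwise stays at $\Delta$. From $s$, it stays with probability $s$ and otherwise moves to $\Delta$. The return time has law $F$. With $g(s)=1/(1-s)$, the chain is reversible for $\delta_\Delta+g(s)\mu(ds)$. Put $m(\Delta)=2$ and $m(s)=\lceil2g(s)\rceil\le3g(s)$. The mean holding time at $s$ is $g(s)$, which gives the first inequality in (B.4). By Jensen's inequality, the expectation in the second is at least

$$\frac12+\frac13\int\sqrt{g\wedge n}\,d\mu\ge\frac13\Big(1+E\sqrt{(\tau-1)\wedge n}\Big)\ge\frac{h_n}3.$$

Now let $\Theta=[-1/2,1/2]^{\mathbb N}$. Each time $Z$ moves to a state $z$, or stays there, attach a fresh mark $V$. The mark equals $\pm1$ with probabilities $(1\pm\theta_{m(z)})/(4m(z))$ and equals $0$ otherwise. Let $Q_\theta$ be the kernel of $(Z,V)$, which is reversible whenever $Z$ is, and let $f(z,v)=v$. We have

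$$A_k^2=\sum_{k\le j\le\tau}|V_j|+2\sum_{k\le j<l\le\tau}|V_jV_l|.$$

So (B.4) gives $E(A_k^2\mid\tau\ge k)\le\frac12+2\cdot\frac12\cdot\frac12=1$, which is (2.1). Also,

$$\lambda(\theta)=\frac12E\sum_{j=1}^\tau\frac{\theta_{m(Z_j)}}{m(Z_j)}.$$

The metric $d(\theta,\theta')=\sup_m|\theta_m-\theta'_m|/\sqrt m$ induces the product topology, so $\Theta$ is compact. The function $\lambda(\cdot)$ is continuous by dominated convergence. The Kullback–Leibler divergence between two random signs with means $x,y\in[-1/2,1/2]$ is at most $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$. Thus the divergence between $Q_\theta$ and $Q_{\theta'}$, from any state, is at most $\frac23d(\theta,\theta')^2$. By the chain rule and Pinsker's inequality, the laws of $T_n$ under $\theta$ and $\theta'$ have total variation distance at most

$$\sqrt{n/3}\ d(\theta,\theta'). \tag{B.5}$$

Suppose that the conclusion fails. Then the sets

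$$\Theta_r=\{\theta:P_\theta(|T_n-\lambda(\theta)|>\epsilon_n/25)\le1/4\text{ for all }n\ge r\}$$

cover $\Theta$. They are closed, by (B.5), the continuity of $\lambda(\cdot)$ and Fatou's lemma. By Baire's theorem, some $\Theta_r$ has nonempty interior. This interior contains a finitely supported $\theta^0$ with all $|\theta^0_m|<1/2$. Put

$$\theta^\pm_m=\theta_m^0\pm\tfrac14\sqrt{(m\wedge n)/n}.$$

For large $n$, both points lie in $\Theta$ and within $1/(4\sqrt n)$ of $\theta^0$. Hence both lie in $\Theta_r$.

By (B.4), $\lambda(\theta^+)-\lambda(\theta^-)\ge\epsilon_n/12$, so the two events $\{|T_n-\lambda(\theta^\pm)|\le\epsilon_n/25\}$ are disjoint. For $n\ge r$, each has probability at least $3/4$ under its own parameter. The total variation distance is therefore at least $1/2$. But (B.5) bounds it by $1/\sqrt{12}$, a contradiction. □

*Proof of Corollary 1.* Assume (a). Draw an independent integer $M$ with $P(M\ge j)=j^{-1/2}$, and use the sum estimator $T=\sum_{j\le M}\sqrt j\,Y_j$ of [13, 16]. It is unbiased and takes on average at most $2E\sqrt\tau$ steps. By (A.1), $ET^2\le E\sqrt\tau$. This proves (c).

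Assume (c). Repeat the procedure independently, charging at least one step for each repetition, until $n$ steps have been used. Average the completed estimates. The renewal strong law and Anscombe's theorem give (b).

If (a) fails, then $\sqrt n\,\epsilon_n\to\infty$, and Theorem 3 rules out (b). □

In the remaining proofs $w_j=\sqrt j$, and superscripts $\pm$ refer to the positive and negative parts of $f$. Priorities increase in both $i$ and $j$, so Algorithm I performs its steps in nondecreasing order of priority. Its first $n$ steps all have $j\le n$. Therefore, for both $m=n$ and $m=\infty$ in Lemma 1,

$$W^\pm(K_n-)\le K_n\tilde\lambda_n^\pm\le W^\pm(K_n). \tag{B.6}$$

At most $\sum_i(K/i)^2\le2K^2$ pairs have priority at most $K$, so $K_n\ge\sqrt{n/2}$. Let $C(K)$ be the number of pairs with $j\le\tau_i\wedge n$ and $i\sqrt j\le K$. Then

$$K_n\le K\quad\text{if and only if}\quad C(K)\ge n. \tag{B.7}$$

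On a bounded interval, only finitely many of the processes $W_i^\pm(\cdot)$ are nonzero, and they can jump only at finitely many nonrandom points. So Lemma 3 applies to them.

*Proof of Theorem 4.* (i) We adapt Etemadi's argument [6]. Take $m=\infty$ and, without loss of generality, $f\ge0$. By (B.6), it suffices to show that $W(K)/K\to\lambda$ almost surely as $K\to\infty$.

Put $\xi_i=\sum_jY_{ij}$ and $W'(K)=\sum_iW_i(K)I(\xi_i\le i)$. Since $E\xi_1<\infty$, almost surely $\xi_i\le i$ for all large $i$. Also $W_i(K)\le\sqrt{\tau_i}\,\xi_i$. Thus $W(K)-W'(K)$ is almost surely bounded in $K$. By dominated convergence,

$$\frac{EW'(K)}K=\sum_j\frac{\sqrt j}K\sum_{i\le K/\sqrt j}E[Y_{1j};\ \xi_1\le i]\longrightarrow\lambda.$$

For $b>1$, summing a geometric series gives $\sum_{r\ge0}b^{-r}W_i(b^r)\le\frac b{b-1}\,\xi_i/i$. Hence

$$\sum_{r\ge0}\operatorname{Var}\Big(\frac{W'(b^r)}{b^r}\Big)
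\le\Big(\frac b{b-1}\Big)^2\sum_i\frac{E[\xi_1^2;\ \xi_1\le i]}{i^2}<\infty .$$

So $W(b^r)/b^r\to\lambda$ almost surely. Since $W$ is nondecreasing, letting $b\downarrow1$ along a sequence proves (i).

(ii) Take $m=n$ and $K_0=\delta n/(4h_n)$. By (B.7) and Lemma 1,

$$P(K_n\le K_0)\le EC(K_0)/n\le2K_0h_n/n=\delta/2.$$

Let

$$D=\sum_\pm\ \sup_{K\ge K_0}\frac{|W^\pm(K)-EW^\pm(K)|}K.$$

Applying Lemmas 1 and 3 on each interval $[2^rK_0,2^{r+1}K_0]$ gives

$$ED\le8\sum_{r\ge0}\frac{\sqrt{2^{r+1}K_0h_n}}{2^rK_0}\le40\sqrt{h_n/K_0}=80\,\delta^{-1/2}\epsilon_n.$$

Thus $P(D>160\,\delta^{-3/2}\epsilon_n)\le\delta/2$.

For all $K\ge\sqrt n/2$, the absolute bias of $W^\pm(K)/K$ is at most $2\sum_j\sqrt{(j\wedge n)/n}\,EY_j^\pm$. By (A.1), these two bounds add up to at most $2\epsilon_n$. Since $K_n>\sqrt n/2$, (B.6) gives $|\tilde\lambda_n-\lambda|\le D+2\epsilon_n$ on $\{K_n>K_0\}$. The result follows. □

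*Proof of Theorem 5.* Take $m=n$ in Lemma 1 and put $\kappa=n/(2h_n)$. By (B.3), $\kappa/\sqrt n\to\infty$. We can also choose integers $q=q_n=o(n)$ with $h_q\sim h_n$. Then $q\to\infty$ and $\sqrt q\,u_q=o(h_n)$.

We first locate $K_n$. For fixed $b>0$,

$$EC(b\kappa)=\sum_{j\le n}\Big\lfloor\frac{b\kappa}{\sqrt j}\Big\rfloor u_j\sim2b\kappa h_n=bn.$$

Since the excursions are independent,

$$\operatorname{Var}C(b\kappa)\le2b\kappa\sum_{j\le n}\sqrt j\,u_j=O(\kappa n^{3/2}u_n)=o(n^2).$$

By (B.7), $K_n/\kappa\to1$ in probability. Choose $\eta_n\to0$ such that $P(K'<K_n\le K'')\to1$, where $K'=(1-\eta_n)\kappa$ and $K''=(1+\eta_n)\kappa$.

Next we replace the $\widetilde W_{ni}$ by the independent variables

$$U_i=\sum_{j\le q}\sqrt j\,Y_{ij}I(i\sqrt j\le K').$$

Let $U_i^\pm$ be the same sums formed with $f^\pm$. The processes $G_i^\pm(K)=W_i^\pm(K)-U_i^\pm$ are nonnegative and nondecreasing on $[K',K'']$. Split $G_i^\pm(K'')$ into the terms with $K'<i\sqrt j\le K''$ and the terms with $j>q$ and $i\sqrt j\le K'$. Counting indices as in Lemma 1 and using (A.1), we obtain

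$$\sum_iEG_i^\pm(K'')^2\le2(2\eta_n\kappa+\sqrt n)h_n+2\kappa\,E[\sqrt{\tau\wedge n};\ \tau>q]=o(n). \tag{B.8}$$

The last equality holds because the expectation equals $h_n-h_q+\sqrt q\,u_{q+1}=o(h_n)$. Lemma 1 also gives, uniformly on $[K',K'']$,

$$|EW^\pm(K)-K\lambda^\pm|\le h_n+K''u_{n+1}=o(\sqrt n).$$

Together with (B.6), (B.8) and Lemma 3, this yields

$$K_n(\tilde\lambda_n-\lambda)=\sum_i(U_i-EU_i)+o_P(\sqrt n),\qquad
\sum_i(\widetilde W_{ni}-U_i)^2=o_P(n). \tag{B.9}$$

It remains to compute moments. Removing the integer parts and using (A.1) gives

$$\begin{aligned}
\sum_iEU_i^2&=\sum_{j,l\le q}\sqrt{jl}\,\Big\lfloor\frac{K'}{\sqrt{j\vee l}}\Big\rfloor E(Y_jY_l)\\
&=K'\sum_{k\le q}d_kE(R_k-R_{q+1})^2+O(\sqrt q\,h_n)=\kappa v_n+o(n).
\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality and the bounds

$$\sum_{k\le q}d_kER_{q+1}^2\le\sqrt q\,u_{q+1}=o(h_n),\qquad 0\le v_n-v_q\le h_n-h_q=o(h_n).$$

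The same counting, with the case $r=3$ of (A.1) for the third moments, gives

$$\sum_i(EU_i)^2\le\kappa\sum_{k\le q}d_ku_k^2=o(n),\qquad
\sum_iE|U_i|^3=O(\kappa\sqrt q\,h_n)=o(n^{3/2}).$$

By hypothesis, $\kappa v_n$ has exact order $n$. Lyapunov's theorem therefore gives

$$\frac{\sum_i(U_i-EU_i)}{\sqrt{\kappa v_n}}\xrightarrow{d}N(0,1).$$

For independent centered variables $\zeta_i$, the von Bahr–Esseen inequality [19] states that $E|\sum\zeta_i|^{3/2}\le2\sum E|\zeta_i|^{3/2}$. Applied to $\zeta_i=U_i^2-EU_i^2$, it gives $\sum_iU_i^2=\kappa v_n+o_P(n)$. Both assertions now follow from (B.9) and the convergence of $K_n/\kappa$ to $1$. □
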